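# Column generation with three columns: A nearly linear rate for generic strongly convex problems over semialgebraic sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

García, Marín and Patriksson proposed to keep the master problem of simplicial decomposition small by building each column from several Frank–Wolfe iterations and then prolonging it. We ask how small the master problem can be when the feasible set is curved and the solution lies in a face of positive dimension. We give a deterministic, parameter-free algorithm whose master problems have three columns, and which accesses the compact convex feasible set only through exact linear minimizations. Suppose that the objective is strongly convex with a Lipschitz gradient, and that the set satisfies a second-order condition at the solution. Then $O(\log^2(1/\varepsilon))$ linear minimizations give accuracy $\varepsilon$. The constant is polynomial in the condition number and the data of that condition, and has no other dependence on the dimension. On every compact convex semialgebraic set, the condition holds for almost every linear perturbation of the objective. The rate extends to strongly monotone, Lipschitz variational inequalities with known constants. For any fixed numbers of columns and inner iterations, an example shows that the original restricted scheme has no such rate.

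**Key words:** Column generation, simplicial decomposition, Frank–Wolfe algorithm, prolongation, limited memory, optimal face, semialgebraic sets, variational inequalities.

## 1 Introduction

### 1.1 Origin of the question

Simplicial decomposition ([vHo77]) alternates between a linear subproblem, which supplies a column, and a restricted master problem (RMP) over the convex hull of the stored columns. Its restricted version, RSD ([HLV87]), stores one earlier iterate and at most $r$ columns. On a polytope it is finite if $r$ exceeds the dimension of the optimal face $F^*$. For smaller $r$ it can zigzag like the Frank–Wolfe algorithm ([CaC68]).

García, Marín and Patriksson [GMP03] sought to reduce the number of columns by making each of them better. They work on general convex sets and aim for columns that approach the solution. Their best-performing implementations obtain a column by running a few Frank–Wolfe or simplicial decomposition iterations and prolonging the resulting displacement to the boundary. Their identification theorem, however, still assumes $r\ge\dim F^*+1$, and its hypotheses make $F^*$ quasi-polyhedral.

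This leaves a basic question about their proposal. *If columns are assembled from linear subproblems by averaging and prolongation, how many must be stored for convergence to be faster than every power of $1/t$?*

The difficult case is that of a set which, at the solution, is flat in some directions and curved in others. This occurs, for example, in semidefinite programs whose solution has rank two or more. The subproblem solutions then need neither approach the solution nor enter the optimal face.

### 1.2 Earlier work

The Frank–Wolfe algorithm is linearly convergent in two extreme cases: when the solution is in the relative interior ([GuM86]), and when the linearized objective grows quadratically away from the solution ([Dun79]). Between these extremes, the fast methods that we know of use more memory or more structure.

On *polytopes*, linear rates are obtained by storing a decomposition of the iterate ([GaH16, LaJ15]) or by solving subproblems over faces ([GaM16, Gar26a]). For certain *non-polyhedral* problems, fully corrective methods are asymptotically linear ([BCFW21]); they store all active columns.

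On the *spectrahedron*, Garber [Gar25, Gar26b] obtains linear rates with updates designed for that set. The second paper uses $O(\log^2(1/\varepsilon))$ extreme eigenvector computations, and on this particular set its assumptions are weaker than ours.

On *arbitrary* compact convex sets in $\Re^n$, Halbey, Welzel and Pokutta [HWP27] need $O(n^2\log(1/\varepsilon))$ linear subproblems, up to logarithms of $n$. Their methods keep an archive of subproblem solutions and a localization region.

The closest result in spirit is that of Davis and Jiang [DaJ22]. Their randomized method for unconstrained nonsmooth minimization has a local $O(\log^3(1/\varepsilon))$ bound on generic semialgebraic problems. Using it here would mean passing to the Fenchel dual, and hence evaluating the conjugate of the objective.

### 1.3 Results and ideas

We show that three columns suffice for generic problems on every compact convex semialgebraic set, if the objective is strongly convex with a Lipschitz gradient. From any starting point, accuracy $\varepsilon$ is then reached after $O(\log^2(1/\varepsilon))$ linear subproblems (Corollary 4.4). We know of no earlier bound of this order, on this class of sets, for a method that stores a bounded number of vectors and sees the set only through linear subproblems.

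The underlying result, Theorem 4.3, applies to any compact convex set under an explicit condition at the solution. Without that condition, the algorithm retains the $O(1/\varepsilon)$ bound of the Frank–Wolfe algorithm. We assume exact subproblem solutions and exact arithmetic throughout. We do not know whether the exponent 2 can be lowered with three columns.

The three columns are an earlier iterate, called the *anchor*, an average of the subproblem solutions found since the anchor was set, and the latest subproblem solution. Several ingredients are borrowed:

- Merging two columns into one is the aggregation of bundle methods ([Kiw83]).
- Searching along the displacement from an earlier iterate occurs in PARTAN ([LHB85]), in subspace methods going back to Nemirovski (see [NaZ05]), and in [GMP03].
- Averaging subproblem solutions to improve a direction is also the idea of [CoP20].
- Our count of long steps resembles the perceptron argument of [Nov62].

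What we add is a charge in the RMP for moving weight off the anchor, and two rules for moving the anchor. The analysis rests on a dichotomy. Either the value of the RMP grows geometrically, or the averaging has removed most of the error along the face, so that a long step pays.

## 2 A method with three columns

We study the problem

$$\underset{x\in X}{\text{minimize}}\ f(x). \qquad [\mathrm{CDP}(f,X)]$$

Norms are Euclidean and logarithms are to base 2.

**Assumption 2.1** (Problem data). *The set $X\subset\Re^n$ is nonempty, compact and convex, with diameter at most $D$, where $D>0$. The function $f$ is differentiable on a neighbourhood of $X$. On $X$, it is strongly convex with modulus $\mu>0$ and its gradient is Lipschitz continuous with constant $L$.*

We write $\kappa:=L/\mu$, and denote the solution by $x^*$ and the optimal value by $f^*$. The *subproblem at $x$* is to find a minimizer $v$ of $\nabla f(x)^{\mathrm T}y$ over $y\in X$. It provides

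$$\operatorname{gap}(x):=\nabla f(x)^{\mathrm T}(x-v)\ge f(x)-f^*.$$

### 2.1 The algorithm

The algorithm runs in *stages*. A stage receives a point and a target $\varepsilon$, and returns a point whose gap is at most $\varepsilon$. It is described in Table 1, and uses the fixed numbers

$$\lambda_j:=3j\log^2(j+1),\qquad j=1,2,\dots$$

We have $\sum_j1/\lambda_j<1$: the first term is $1/3$, and for $k\ge1$ the terms with $2^k\le j<2^{k+1}$ contribute at most $1/(3k^2)$.

**Table 1: One stage, with starting point $a\in X$ and target $\varepsilon>0$**

---

**0.** (*Initialization*): Let $j:=1$.

**1.** (*New round*): Let $x:=z:=a$, $m:=\Psi:=0$, and $i:=0$.

**2.** (*Column generation*): Solve the subproblem at $x$, obtaining $v$. If $\operatorname{gap}(x)\le\varepsilon$, return $x$.

**3.** (*Short step*): If $i\le\lambda_j$ and $\operatorname{gap}(x)\le\operatorname{gap}(a)/2$, let $a:=x$ and go to Step 1.

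**4.** (*Restricted master problem*): Let $(\beta,\gamma)$ be a maximizer, and $\Psi^+$ the maximum, of
$$f(a)-f\big(a+\beta(z-a)+\gamma(v-a)\big)-\tfrac{\varepsilon}{2}(\beta+\gamma)$$
subject to $\beta,\gamma\ge0$ and $\beta+\gamma\le1$.

**5.** (*Long step*): If $\Psi^+>(1+1/\lambda_j)\Psi$, go to Step 6. Otherwise, let $m'$ be the largest $s\in[m,1]$ with
$$f\big(a+s(z-a)\big)+\tfrac\varepsilon2s\le f(x)+\tfrac\varepsilon2m+\varepsilon/\lambda_j.$$
Let $a:=a+m'(z-a)$ and $j:=j+1$, and go to Step 1.

**6.** (*Merging*): In this order, let $m:=\beta+\gamma$, $z:=(\beta z+\gamma v)/m$, $x:=a+m(z-a)$, $\Psi:=\Psi^+$, and $i:=i+1$. Go to Step 2.

---

Step 6 is reached only with $\Psi^+>0$, so it does not divide by zero. Whenever Step 2 is entered,

$$x=a+m(z-a),\qquad \Psi=f(a)-f(x)-\tfrac\varepsilon2m\ge0. \tag{1}$$

The column $z$ is thus the prolongation of the displacement $x-a$ to the far side of the last triangle. Unlike the prolongation in [GMP03], it requires no ratio test on $X$. A long step may increase $f$, but by at most $\varepsilon/\lambda_j$.

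The *complete algorithm* starts from any $y\in X$. It lets $x^0$ solve the subproblem at $y$, and computes

$$\varepsilon_0:=f(x^0)-f(y)-\nabla f(y)^{\mathrm T}(x^0-y).$$

Convexity gives $f^*\ge f(y)+\nabla f(y)^{\mathrm T}(x^0-y)$, and hence

$$f(x^0)-f^*\le\varepsilon_0\le LD^2/2. \tag{2}$$

If $\varepsilon_0=0$, the algorithm stops. Otherwise, for $s=1,2,\dots$, it obtains $x^s$ by running a stage from $x^{s-1}$ with the target $\varepsilon_s:=2^{-s}\varepsilon_0$. None of $\mu$, $L$ and $D$ is used.

### 2.2 The basic convergence result

Call a stage *admissible* if its starting point satisfies $f(a)-f^*\le2\varepsilon$ and

$$H:=LD^2/\varepsilon\ge4.$$

By (2), every stage of the complete algorithm is admissible.

The *iterates* of a stage are the points $x$ at which Step 2 is executed; they include all anchors. A round is *completed* if it ends with a short or a long step. Its *mass* is then $m$ or $m'$, respectively. In both cases the anchor moves by the mass times $z-a$.

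**Lemma 2.2** (Properties of a stage). *The following hold in an admissible stage.*

(a) *Every iterate satisfies $f(x)\le f^*+3\varepsilon$. The masses of the completed rounds sum to at most $6$. The final values of $\Psi$ in these rounds, together with the current value of $\Psi$, sum to at most $3\varepsilon$.*

(b) *Every iterate satisfies $\operatorname{gap}(x)\le\frac52\sqrt H\,\varepsilon$, and every RMP satisfies*
$$\Psi^+-\Psi\ge\frac{\operatorname{gap}(x)^2}{8LD^2}>\frac{\varepsilon}{8H}. \tag{3}$$

(c) *If $i\ge1$ and $m<1$, then $\nabla f(x)^{\mathrm T}(z-a)=-\varepsilon/2$ and $\Psi\le\frac L2\|x-a\|^2$.*

(d) *Every completed round ends with $i\ge1$. A long step with $m'<1$ moves the anchor a distance of at least $\sqrt{2\varepsilon/(L\lambda_j)}$.*

**Proof.** (a) Let a completed round have anchor $a_k$, mass $m_k$ and final value $\Psi_k$. By (1) and Step 5,

$$f(a_{k+1})+\tfrac\varepsilon2m_k+\Psi_k-f(a_k)$$

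is zero for a short step and at most $\varepsilon/\lambda_j$ for a long step. Each $j$ is used in at most one long step. Summing over the completed rounds and using (1) for the current one, we obtain

$$f(x)+\Psi+\sum_k\big(\tfrac\varepsilon2m_k+\Psi_k\big)\le f(a_0)+\varepsilon\le f^*+3\varepsilon.$$

All three claims follow, since $f(x)\ge f^*$ and the other terms are non-negative.

(b) For $\tau\in[0,1]$,

$$f(x)-f\big(x+\tau(v-x)\big)\ge\tau\operatorname{gap}(x)-\tfrac12LD^2\tau^2. \tag{4}$$

The left-hand side is at most $3\varepsilon$. The choice $\tau=2/\sqrt H$ gives $\operatorname{gap}(x)\le\frac52\sqrt H\,\varepsilon\le\frac54LD^2$.

In the RMP, the point $x+\tau(v-x)$ has the weights $\beta=(1-\tau)m$ and $\gamma=\tau$, whose sum is at most $m+\tau$. Since $\operatorname{gap}(x)>\varepsilon$ in Step 4, (4) yields

$$\Psi^+-\Psi\ge\tfrac12\tau\operatorname{gap}(x)-\tfrac12LD^2\tau^2.$$

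Taking $\tau=\operatorname{gap}(x)/(2LD^2)\le1$ proves (3).

(c) Let $(\beta,\gamma)$ solve the RMP that produced $x$. The weights $(s/m)(\beta,\gamma)$ are feasible in that RMP for all $s\in[0,1]$. Therefore $m\in(0,1)$ minimizes $f(a+s(z-a))+\varepsilon s/2$ over $[0,1]$, which gives the first claim. Inserting it in (1),

$$\Psi=f(a)-f(x)-\nabla f(x)^{\mathrm T}(a-x)\le\tfrac L2\|x-a\|^2.$$

(d) At $i=0$ a short step is impossible because $x=a$, and a long step is impossible by (3). Suppose that a long step leads to $a'$ with $m'<1$. Then $m<1$, and the inequality in Step 5 is tight at $m'$. By (c),

$$\frac{\varepsilon}{\lambda_j}=f(a')-f(x)-\nabla f(x)^{\mathrm T}(a'-x)\le\tfrac L2\|a'-x\|^2\le\tfrac L2\|a'-a\|^2.\qquad\square$$

**Theorem 2.3** (Global convergence). *Let Assumption 2.1 hold. An admissible stage ends after at most $49H$ subproblems. For every $\bar\varepsilon>0$, the complete algorithm produces a point with $f(x^s)-f^*\le\bar\varepsilon$ within $1+196LD^2/\bar\varepsilon$ subproblems.*

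**Proof.** A round that has executed Step 2 with index $i$ has solved $i+1$ subproblems, and has $\Psi\ge i\varepsilon/(8H)$ by (3). By Lemma 2.2(a), the last indices of all rounds sum to at most $24H$. Since $i\ge1$ in completed rounds, the stage solves at most $48H+1\le49H$ subproblems.

Let $S$ be the first index with $\varepsilon_S\le\bar\varepsilon$. If $S=0$, we are done by (2). Otherwise $\varepsilon_S>\bar\varepsilon/2$, so the values of $H$ in stages $1,\dots,S$ sum to at most $4LD^2/\bar\varepsilon$. $\square$

## 3 Geometry at the solution

### 3.1 Split pairs

We say that $(\bar x,\bar g)$ is a *normal pair* if $\bar x\in X$ and $\bar g^{\mathrm T}(y-\bar x)\ge0$ for all $y\in X$. The pair $(x^*,\nabla f(x^*))$ is one example.

**Definition 3.1** (Split pair). A normal pair $(\bar x,\bar g)$ is *split* if there are a subspace $W$, a vector $u$, and numbers $\delta>0$ and $\sigma\ge0$ with the following properties. Here $Q$ is the orthogonal projector onto $W^\perp$.

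(a) If $w\in W$ and $\|w\|\le\delta$, then $\bar x+w\in X$.

(b) Every $y\in X$ satisfies $u^{\mathrm T}(y-\bar x)\ge0$ and

$$\|Q(y-\bar x)\|\le u^{\mathrm T}(y-\bar x)+\sqrt{\sigma\,\bar g^{\mathrm T}(y-\bar x)}. \tag{5}$$

The subspace $W$ holds the flat directions. The vector $u$ accounts for directions in which one can move to one side only, and $\sigma$ accounts for curved directions. Because of $u$, the condition does not require non-degeneracy.

Recall from [BuM88] that a face $F$ is *quasi-polyhedral* if $\operatorname{aff}F-x$ is the lineality space of the tangent cone $T_X(x)$ for $x\in\operatorname{rint}F$.

**Proposition 3.2** (Instances). *A normal pair $(\bar x,\bar g)$ is split in each of the following cases.*

(a) *The point $\bar x$ lies in the relative interior of a quasi-polyhedral face.*

(b) *The set $X$ is given by finitely many constraints $c_l(x):=h_l(A_lx)+b_l^{\mathrm T}x\le0$, with each $h_l$ differentiable and strongly convex. Further, $\bar g=-\sum_{l\in I}\nu_l\nabla c_l(\bar x)$, where $I$ is the active set, $\nu_l\ge0$, and $\nu_l>0$ whenever $A_l\ne0$.*

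(c) *The set $X$ consists of the positive semidefinite matrices of trace one, with the Frobenius norm. The smallest eigenvalue of the symmetric matrix $\bar g$ has multiplicity $\operatorname{rank}\bar x$, and lies a distance $\xi>0$ below the next one. In this case one may take $u=0$, $\sigma=2/\xi$, and $\delta$ equal to the smallest positive eigenvalue of $\bar x$.*

**Proof.** (a) Let $W$ be the lineality space of $T_X(\bar x)$. Definition 3.1(a) holds by quasi-polyhedrality. The closed convex cone $T_X(\bar x)\cap W^\perp$ is pointed, so some $u\in W^\perp$ satisfies $u^{\mathrm T}d\ge\|d\|$ on it. This cone contains $Q(y-\bar x)$ for each $y\in X$, so Definition 3.1(b) holds with $\sigma=0$.

(b) Let $W:=\{d\mid\nabla c_l(\bar x)^{\mathrm T}d=0,\ A_ld=0,\ l\in I\}$. The active constraint functions are constant on $\bar x+W$, which gives Definition 3.1(a). Let $\mu_l$ be the modulus of $h_l$. For $y\in X$, $d:=y-\bar x$ and $l\in I$, we have

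$$-\nabla c_l(\bar x)^{\mathrm T}d\ge\tfrac12\mu_l\|A_ld\|^2\ge0.$$

The seminorm

$$\sum_{l\in I}|\nabla c_l(\bar x)^{\mathrm T}d|+\Big(\sum_{l\in I}\tfrac12\nu_l\mu_l\|A_ld\|^2\Big)^{1/2}$$

has kernel $W$, and so is at least $\|Qd\|/C$ for some $C>0$. Take $u:=-C\sum_{l\in I}\nabla c_l(\bar x)$ and $\sigma:=C^2$.

(c) Write matrices in blocks according to the range and the kernel of $\bar x$. The range is the lowest eigenspace of $\bar g$. Let $W$ consist of the traceless symmetric matrices supported on the first block. Definition 3.1(a) then holds with the stated $\delta$.

For $Y\in X$, put $\tau:=\operatorname{tr}Y_{22}$, so that $\langle\bar g,Y-\bar x\rangle\ge\xi\tau$. The $2\times2$ principal minors of $Y$ are non-negative, whence $\|Y_{12}\|^2\le\tau(1-\tau)$. Therefore

$$\|Q(Y-\bar x)\|^2=\frac{\tau^2}{\operatorname{rank}\bar x}+2\|Y_{12}\|^2+\|Y_{22}\|^2\le\tau^2+2\tau(1-\tau)+\tau^2=2\tau.\qquad\square$$

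### 3.2 Generic pairs on semialgebraic sets

Strict complementarity and quadratic growth are known to be generic in semialgebraic optimization ([BDL11, DIL16]). The next result is of that kind. We prove it directly in the form needed here, which measures distance to the affine hull of a face and allows any Lipschitz mapping.

**Proposition 3.3** (Genericity). *Let $X$ be compact, convex and semialgebraic, and let $M:X\to\Re^n$ be Lipschitz continuous. For Lebesgue almost every $b\in\Re^n$, every normal pair of the form $(\bar x,M(\bar x)+b)$ is split, with $u=0$.*

**Proof.** Let $\Pi$ be the projection onto $X$, and put $G(q):=\Pi(q)-q$. The mapping $G$ is semialgebraic. By $C^1$ cell decomposition ([vdDM96]), a semialgebraic mapping on $\Re^n$ is $C^1$ on an open semialgebraic set of full measure, and a semialgebraic set differs from its interior by a null set. Apply the latter fact to the sets on which the Jacobian of $G$ has a given rank. We obtain an open set $\Omega$ of full measure on which $G$ is $C^1$ and has locally constant rank.

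The mapping $\Phi(q):=G(q)-M(\Pi(q))$ is Lipschitz, so $\Phi(\Re^n\setminus\Omega)$ is a null set. Fix $b$ outside it. Let $(\bar x,\bar g)$ be a normal pair with $\bar g=M(\bar x)+b$, and put $\bar q:=\bar x-\bar g$. Then $\Pi(\bar q)=\bar x$ and $\Phi(\bar q)=b$, so $\bar q\in\Omega$.

Let $E$ be the set of minimizers of $\bar g^{\mathrm T}y$ over $X$. Then $G^{-1}(\bar g)=E-\bar g$. By the constant rank theorem, $G$ is linear in suitable $C^1$ charts around $\bar q$ and $\bar g$. This has two consequences.

First, the convex set $E$ is a $C^1$ submanifold near $\bar x$. Its tangent cone at $\bar x$ is then a subspace, so $\bar x\in\operatorname{rint}E$. Definition 3.1(a) therefore holds with $W:=\operatorname{aff}E-\bar x$.

Second, for some $C$ and all $q$ near $\bar q$,

$$\operatorname{dist}(q,E-\bar g)\le C\|G(q)-\bar g\|. \tag{6}$$

Take $y\in X$ near $\bar x$, and put $q:=y-\bar g$ and $y':=\Pi(q)$. Then (6) reads $\operatorname{dist}(y,E)\le C\|y-y'\|$. The projection inequality $(q-y')^{\mathrm T}(y-y')\le0$ gives

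$$\|y-y'\|^2\le\bar g^{\mathrm T}(y-y')\le\bar g^{\mathrm T}(y-\bar x).$$

Thus $\|Q(y-\bar x)\|^2\le C^2\bar g^{\mathrm T}(y-\bar x)$ for all $y\in X$ near $\bar x$.

Since $X$ is bounded, there is an $s\in(0,1]$ such that this inequality applies to $\bar x+s(y-\bar x)$ for every $y\in X$. This gives (5) with $u=0$ and $\sigma=C^2/s$. $\square$

## 4 The rate of convergence

### 4.1 The cost of a stage

Throughout this subsection we fix an admissible stage and a split pair $(\bar x,\bar g)$. We let $R\ge1$ satisfy

$$\|\nabla f(\bar x)-\bar g\|\le R\sqrt{\mu\varepsilon}. \tag{7}$$

For $\mathrm{CDP}(f,X)$ the pair will be $(x^*,\nabla f(x^*))$, with $R=1$. The extra freedom is used in Section 4.3. We define

$$\chi:=2+\|u\|+3\kappa L\sigma,\qquad \Lambda:=\kappa^2D^2/\delta^2+\kappa^3\chi^2, \tag{8}$$

and

$$\rho:=5R\sqrt{\varepsilon/\mu},\qquad\lambda^*:=(24R^2\kappa D/\delta)^2,\qquad P:=I-Q.$$

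We first locate the iterates. Strong convexity and (7) give, for $x\in X$,

$$f(x)-f(\bar x)\ge\bar g^{\mathrm T}(x-\bar x)+\Big[\tfrac\mu2\|x-\bar x\|^2-R\sqrt{\mu\varepsilon}\,\|x-\bar x\|\Big]. \tag{9}$$

The first term on the right is non-negative. The bracket is always at least $-R^2\varepsilon/2$, and it exceeds $3\varepsilon$ if $\|x-\bar x\|>\rho$. At an iterate the left-hand side is at most $3\varepsilon$, by Lemma 2.2(a). Hence every iterate satisfies

$$\|x-\bar x\|\le\rho,\qquad\bar g^{\mathrm T}(x-\bar x)\le L\rho^2,\qquad\|\nabla f(x)-\bar g\|\le2L\rho, \tag{10}$$

where the last inequality follows from the first and (7).

By Definition 3.1(a), $\operatorname{gap}(x)\ge\nabla f(x)^{\mathrm T}(x-\bar x)+\delta\|P\nabla f(x)\|$. By convexity and (9), $\nabla f(x)^{\mathrm T}(x-\bar x)\ge-R^2\varepsilon/2$. Consequently,

$$\delta\|P\nabla f(x)\|\le2R^2\operatorname{gap}(x)\qquad\text{whenever }\operatorname{gap}(x)>\varepsilon. \tag{11}$$

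The next lemma is the dichotomy announced in Section 1.3.

**Lemma 4.1** (The column at a long step). *Suppose that a long step is taken with $m<1$ and $\lambda_j\ge\lambda^*$. Then, before the anchor is moved,*

$$\|z-a\|\le4\kappa\big[u^{\mathrm T}(z-a)+\chi\rho\big]. \tag{12}$$

**Proof.** Write $\lambda:=\lambda_j$. We first show that the gaps at $x$ and $a$ are small compared with $\|x-a\|$. Since $\Psi^+-\Psi\le\Psi/\lambda$, (3) gives

$$\operatorname{gap}(x)^2\le8LD^2\Psi/\lambda.$$

We claim that $\operatorname{gap}(a)^2\le32LD^2\Psi/\lambda$. If $i\le\lambda$, no short step was taken at $x$, so $\operatorname{gap}(a)<2\operatorname{gap}(x)$ and the claim follows. If $i>\lambda$, the iterates with indices $0,\dots,\lfloor\lambda\rfloor$ all had gaps above $\operatorname{gap}(a)/2$. Summing (3) over them gives $\Psi\ge\lambda\operatorname{gap}(a)^2/(32LD^2)$, as claimed.

By Lemma 2.2(c), $0<\Psi\le\frac L2\|x-a\|^2$. Hence

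$$\operatorname{gap}(x)+\operatorname{gap}(a)\le6LD\|x-a\|/\sqrt\lambda.$$

Both gaps exceed $\varepsilon$, so (11) and $\lambda\ge\lambda^*$ yield

$$\|P(\nabla f(x)-\nabla f(a))\|\le\frac{12R^2LD}{\delta\sqrt\lambda}\|x-a\|\le\tfrac\mu2\|x-a\|.$$

We next show that $z-a$ is transversal to $W$. Splitting the inner product along $W$ and $W^\perp$,

$$\mu\|x-a\|^2\le(\nabla f(x)-\nabla f(a))^{\mathrm T}(x-a)\le\tfrac\mu2\|x-a\|^2+L\|x-a\|\,\|Q(x-a)\|.$$

As $x-a$ is a positive multiple of $z-a$, the length $d:=\|z-a\|$ satisfies

$$\frac d{2\kappa}\le\|Q(z-a)\|. \tag{13}$$

It remains to bound the right-hand side. Since $f(x)<f(a)$, we have $\nabla f(a)^{\mathrm T}(z-a)\le0$. By (10), applied at $a$,

$$\bar g^{\mathrm T}(z-\bar x)\le\bar g^{\mathrm T}(a-\bar x)+(\bar g-\nabla f(a))^{\mathrm T}(z-a)\le L\rho^2+2L\rho d.$$

Using (5) at $z$, together with $\|a-\bar x\|\le\rho$, we obtain

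$$\|Q(z-a)\|\le u^{\mathrm T}(z-a)+\big(1+\|u\|+\sqrt{L\sigma}\big)\rho+\sqrt{2L\sigma\rho d}.$$

Now $\sqrt{L\sigma}\le1+\kappa L\sigma$ and $\sqrt{2L\sigma\rho d}\le d/(4\kappa)+2\kappa L\sigma\rho$. Thus

$$\|Q(z-a)\|\le u^{\mathrm T}(z-a)+\chi\rho+\frac d{4\kappa},$$

which together with (13) proves (12). $\square$

When $u=0$, the lemma places the column $z$ within $O(\sqrt\varepsilon)$ of $\bar x$. These columns are therefore optimizing in the limit, as sought in [GMP03].

**Proposition 4.2** (Cost of a stage). *There is an absolute constant $C$ such that the stage solves at most*

$$C\,(R^4\Lambda)^2\log^6(R^4\Lambda)\,\log(24H)$$

*subproblems.*

**Proof.** The stage is finite by Theorem 2.3. We first bound its number $N$ of long steps.

Let the completed round $k$ have anchor $a_k$, final column $z_k$ and mass $m_k$, so that $a_{k+1}-a_k=m_k(z_k-a_k)$. Put

$$\pi_k:=m_k\big[u^{\mathrm T}(z_k-a_k)+\chi\rho\big].$$

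Each $\pi_k$ is non-negative, because $u^{\mathrm T}(z_k-\bar x)\ge0$ and $u^{\mathrm T}(a_k-\bar x)\le\|u\|\rho\le\chi\rho$. The terms containing $u$ telescope. With $a_K$ denoting the last anchor, Lemma 2.2(a) gives

$$\sum_k\pi_k=u^{\mathrm T}(a_K-a_0)+\chi\rho\sum_km_k\le\|u\|\rho+6\chi\rho\le7\chi\rho. \tag{14}$$

At most six long steps have mass one. At most $\lambda^*$ of them have $\lambda_j<\lambda^*$, since $\lambda_j\ge j$. For each of the others, Lemmas 4.1 and 2.2(d) give

$$4\kappa\pi_k\ge\|a_{k+1}-a_k\|\ge\sqrt{2\varepsilon/(L\lambda_N)}.$$

Comparing with (14) and inserting the value of $\rho$, we find that

$$N\le6+\lambda^*+100R\kappa^{3/2}\chi\sqrt{\lambda_N}.$$

With $\Lambda':=R^4\Lambda\ge4$, this implies

$$N\le6+576\Lambda'+100\sqrt{3N\Lambda'}\,\log(N+1).$$

Either $N\le12+1152\Lambda'$, or $N\le120000\,\Lambda'\log^2(N+1)$. In both cases $N=O(\Lambda'\log^2\Lambda')$.

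We next count the subproblems solved while $j$ has a given value. Write $\lambda:=\lambda_j\ge3$ and $\ell:=\log(24H)\ge6$.

Each short step at least halves the gap at the anchor, and this gap stays between $\varepsilon$ and $\frac52\sqrt H\,\varepsilon$. So at most $\ell$ rounds end with a short step. Each of them solves at most $\lambda+1$ subproblems.

One further round ends with a long step or ends the stage. If its last index is $i\ge1$, then (3), Step 5 and Lemma 2.2(a) give

$$(1+1/\lambda)^{i-1}\frac\varepsilon{8H}\le\Psi\le3\varepsilon.$$

Since $(1+1/\lambda)^\lambda\ge2$, this round solves $i+1\le\lambda\ell+2$ subproblems.

The total for this value of $j$ is at most $(2\lambda+1)\ell+2\le3\lambda\ell$. The stage therefore solves at most

$$3(N+1)\lambda_{N+1}\,\ell=O\big(\Lambda'^2\log^6\Lambda'\big)\,\ell$$

subproblems. $\square$

### 4.2 The main result

**Theorem 4.3** (Nearly linear convergence with three columns). *Let Assumption 2.1 hold. Suppose that $(x^*,\nabla f(x^*))$ is split, and let $\Lambda$ be given by (8). For every starting point and every $\bar\varepsilon\in(0,LD^2/2]$, the complete algorithm produces $x^s\in X$ with $f(x^s)-f^*\le\bar\varepsilon$ within*

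$$C\,\Lambda^2\log^6\Lambda\;\log^2\frac{LD^2}{\bar\varepsilon}$$

*subproblems, where $C$ is an absolute constant.*

**Proof.** Let $S$ be the first index with $\varepsilon_S\le\bar\varepsilon$. We may assume that $S\ge1$, so that $\varepsilon_S>\bar\varepsilon/2$. By (2), $S\le\log(LD^2/\bar\varepsilon)$. Each of the $S$ stages is admissible, has $H\le2LD^2/\bar\varepsilon$, and satisfies (7) with $R=1$. Apply Proposition 4.2 to each of them. $\square$

The theorem applies in all cases of Proposition 3.2. Together with Proposition 3.3 for $M=\nabla f$, it also answers the question of Section 1.1 for generic problems.

**Corollary 4.4** (Generic semialgebraic problems). *Let Assumption 2.1 hold, and let $X$ be semialgebraic. For almost every $b\in\Re^n$, the complete algorithm minimizes $f(x)+b^{\mathrm T}x$ over $X$ to accuracy $\bar\varepsilon$ with $O(\log^2(1/\bar\varepsilon))$ subproblems as $\bar\varepsilon\downarrow0$. The constant depends on $f$, $X$ and $b$, but not on the starting point.* $\square$

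The function $f$ need not be semialgebraic or twice differentiable.

**Remark 4.5** (Two line searches suffice). The RMP solution enters the proofs only through (1), (3) and the optimality of $m$ on the segment $[a,z]$. Step 4 may therefore be replaced by two exact line searches on the RMP objective. The first runs from $x$ towards $v$. The second runs along the chord of the triangle from $a$ through the resulting point. $\square$

### 4.3 Extension to variational inequalities

Let $M:X\to\Re^n$ be strongly monotone with modulus $\mu_M$ and Lipschitz continuous with constant $L_M$. We seek the unique $x^*\in X$ with

$$M(x^*)^{\mathrm T}(y-x^*)\ge0,\qquad y\in X. \qquad[\mathrm{VIP}(M,X)]$$

As noted in [GMP03, Section 4.4], the direct extension of RSD to this problem need not converge. We use instead the classical projection method, and compute each projection approximately by a bounded number of stages. This version requires $\mu_M$, $L_M$ and $D$. Put

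$$\alpha:=\frac{\mu_M}{L_M^2},\qquad q:=\sqrt{1-\frac{\mu_M^2}{L_M^2}},\qquad\theta:=\frac{1+q}2,\qquad d_t:=D\theta^t,\qquad\eta_t:=\tfrac12(1-\theta)^2d_t^2.$$

**Table 2: Iteration $t=0,1,\dots$ for VIP, starting from any $p^0\in X$**

---

**1.** (*Projection problem*): Let $w^t:=p^t-\alpha M(p^t)$ and $f_t(y):=\frac12\|y-w^t\|^2$.

**2.** (*Starting point*): Let $\varepsilon_0:=\min\{5d_t^2,D^2/2\}$. If $5d_t^2\le D^2/2$, let $x^0:=p^t$. Otherwise, let $x^0$ solve the subproblem for $f_t$ at $p^t$.

**3.** (*Stages*): From $x^0$, run successive stages on $f_t$ with the targets $\varepsilon_0/2,\varepsilon_0/4,\dots$. Stop after the first stage whose target is at most $\eta_t$, and let $p^{t+1}$ be its result.

---

**Theorem 4.6** (Nearly linear convergence for VIP). *Let $X$ be as in Assumption 2.1 and $M$ as above. Suppose that $(x^*,M(x^*))$ is split. Then the algorithm of Table 2 produces $p^t\in X$ with $\|p^t-x^*\|\le\bar\varepsilon$ within $O(\log^2(1/\bar\varepsilon))$ subproblems as $\bar\varepsilon\downarrow0$. If $X$ is semialgebraic, the hypothesis holds for $\mathrm{VIP}(M+b,X)$ for almost every $b$.*

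**Proof.** The mapping $p\mapsto p-\alpha M(p)$ is Lipschitz with constant $q$. Further, $x^*=\Pi(w^*)$, where $w^*:=x^*-\alpha M(x^*)$. Each $f_t$ satisfies Assumption 2.1 with $\mu=L=1$.

We show by induction that $\|p^t-x^*\|\le d_t$ and that all stages are admissible. The distance bound is clear for $t=0$. Assume that it holds up to $t$, and that the stages of all earlier iterations were admissible.

For admissibility in iteration $t$, it suffices that $f_t(x^0)-\min_Xf_t\le\varepsilon_0$. If $5d_t^2>D^2/2$, this follows from (2). Otherwise $t\ge1$, and the gap of $f_{t-1}$ at $p^t$ is at most $\eta_{t-1}$. For $y\in X$ we then have

$$\begin{aligned}
f_t(p^t)-f_t(y)&=(p^t-w^{t-1})^{\mathrm T}(p^t-y)+(w^t-w^{t-1})^{\mathrm T}(y-p^t)-\tfrac12\|y-p^t\|^2\\
&\le\eta_{t-1}+\tfrac12\|w^t-w^{t-1}\|^2\\
&\le\tfrac12(d_{t-1}-d_t)^2+\tfrac12(d_{t-1}+d_t)^2\le5d_t^2,
\end{aligned}$$

where the last inequality uses $\theta\ge1/2$. So the stages of iteration $t$ are admissible. Their result satisfies $\frac12\|p^{t+1}-\Pi(w^t)\|^2\le\eta_t$, and hence

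$$\|p^{t+1}-x^*\|\le(1-\theta)d_t+qd_t=d_{t+1}.$$

This completes the induction.

Iteration $t$ runs at most $\log(20/(1-\theta)^2)$ stages, each with a target $\varepsilon>\eta_t/2$. The pair $(x^*,\alpha M(x^*))$ is split, with $\sigma$ replaced by $\sigma/\alpha$. Moreover,

$$\|\nabla f_t(x^*)-\alpha M(x^*)\|=\|w^*-w^t\|\le d_t\le\frac2{1-\theta}\sqrt\varepsilon.$$

Thus (7) holds with $R=2/(1-\theta)$, independently of $t$. Also $H\le R^2\theta^{-2t}$. By Proposition 4.2, iteration $t$ solves $O(t+1)$ subproblems. Since $O(\log(1/\bar\varepsilon))$ iterations suffice, the bound follows. The last assertion is Proposition 3.3. $\square$

## 5 An example

We close by comparing the algorithm with the restricted scheme of [GMP03, Table 2, rules 3.1.a and 3.3.b]. Fix positive integers $r$ and $k$, and consider any method with the following two properties.

1. A column is formed by choosing a point other than $x^t$ in the convex hull of $x^t$ and $k$ extreme points of $X$, and prolonging the ray from $x^t$ through it to the relative boundary.
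2. The point $x^{t+1}$ lies in the convex hull of one of $x^0,\dots,x^t$ and at most $r$ columns, and $f(x^{t+1})\le f(x^t)$.

This covers RSD. It also covers the restricted scheme whose columns come from $k$ Frank–Wolfe or simplicial decomposition iterations started at $x^t$, whether on $f$ or on a quadratic model.

Let $X$ be the set of positive semidefinite matrices of trace one and order $d:=rk+2$. Put

$$\omega:=\frac1{d-1},\qquad Y^*:=\operatorname{diag}(\omega,\dots,\omega,0),\qquad f(Y):=Y_{dd}+\tfrac12\|Y-Y^*\|^2.$$

The solution is $Y^*$, and $f^*=0$. Proposition 3.2(c) applies with $\delta=\omega$ and $\sigma=2$. By Theorem 4.3, the error of the last stage output after $t$ subproblems is $O(e^{-c\sqrt t})$ for some $c>0$.

The restricted scheme behaves differently. The argument follows the classical one of [CaC68].

**Proposition 5.1** (Slow convergence of the restricted scheme). *In this example, let $x^0$ be positive definite with $f(x^0)\le\omega^2/32$. Every method with properties 1 and 2 satisfies $\sum_t\sqrt{f(x^t)}=\infty$. In particular, its error is not $O(t^{-p})$ for any $p>2$.*

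**Proof.** All iterates satisfy $\|x^t-Y^*\|\le\sqrt{2f(x^t)}\le\omega/4$.

Suppose that $x^0,\dots,x^t$ are positive definite. The extreme points of $X$ have rank one, so a convex combination of $k$ of them is singular. A ray from a positive definite matrix through such a point leaves $X$ exactly there. Hence every column formed so far has rank at most $k$.

It follows that $x^{t+1}=x^s+m(w-x^s)$ for some $s\le t$, $m\in[0,1]$, and $w\in X$ of rank at most $d-2$. The kernel of $w$ contains a unit vector in the range of $Y^*$, so $\|w-Y^*\|\ge\omega$. Therefore

$$m=\frac{\|x^{t+1}-x^s\|}{\|w-x^s\|}\le\frac{2\sqrt{2f(x^s)}}{3\omega/4}=:\tau_s\le\frac23.$$

Thus $x^{t+1}$ is positive definite, and $x^{t+1}_{dd}\ge(1-\tau_s)x^s_{dd}$. By induction,

$$f(x^t)\ge x^t_{dd}\ge x^0_{dd}\prod_{s<t}(1-\tau_s).$$

If $\sum_t\sqrt{f(x^t)}$ were finite, the product would stay bounded away from zero. So would $f(x^t)$, contradicting the finiteness of the sum. $\square$
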